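# CONTINGENT GERMS AND THE TOPOLOGY OF THE SETS OF VIABLE SOLUTIONS TO DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $K$ be an arbitrary closed subset of $\mathbb R^n$ and $F$ a bounded upper semicontinuous map on $K$ with nonempty compact convex values. We attach to each point of $K$ a germ of spaces, made of the difference quotients that define Bouligand's contingent cone $D_K(x)$. We prove that the viable solutions of $x'\in F(x)$ form an $R_\delta$-set for every initial state if and only if all these germs have trivial shape. The same equivalence holds for acyclicity up to any given degree. On derivable $L$-retracts, for instance on polyhedra, the germs can be replaced by the sets $F(x)\cap D_K(x)$. We deduce that $F$ has a stationary point when $K$ is a compact absolute neighborhood retract with nonzero Euler characteristic and the germs are rationally acyclic.

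AMS (MOS) Subject Classification: 34A60, 49J53, 54C56, 55M20

Key Words: contingent cones, viability, $R_\delta$-sets, stationary points, Liapunov functions

## SIGNIFICANCE AND EXPLANATION

A differential inclusion offers a set $F(x)$ of velocities at each state $x$. When the state must stay in a set $K$, only the velocities tangent to $K$ can be used. Trajectories staying in $K$ exist from every state exactly when every state has a usable velocity.

Existence is often not enough. To find a rest point or a periodic motion by a fixed point argument, one needs to know that the trajectories issued from a given state form a set in one piece and without holes. The available theorems ask for some regularity of $K$, and for a tangency condition that is only sufficient. We give a pointwise test that is necessary and sufficient, and that applies to every closed set. For a polyhedron, it says that the sets of trajectories are all without holes exactly when the sets of usable velocities are.

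## Introduction

Consider a closed subset $K\subset\mathbb R^n$ and a bounded upper semicontinuous map $F$ on $K$ with nonempty compact convex values. Denote by $S_T(x)$ the set of solutions to

$$\gamma'(t)\in F(\gamma(t)),\qquad \gamma(t)\in K\quad(0\le t\le T),\qquad \gamma(0)=x. \tag{1}$$

The viability theorem of Nagumo [1] and Haddad [1] states that all these sets are nonempty if and only if

$$\forall x\in K,\qquad R(x):=F(x)\cap D_K(x)\ne\emptyset, \tag{2}$$

where $D_K(x)$ is the contingent cone. Aubin [1] built a calculus on this cone, in spite of its lack of convexity, and obtained necessary and sufficient conditions of the same kind for the existence of monotone trajectories. He also recalled that (2) yields a stationary point of $F$ when $K$ is convex and compact, by the theorem of Browder and Ky Fan.

For nonconvex sets, condition (2) gives neither stationary points nor information on the topology of $S_T(x)$, and later work turned to Clarke's tangent cone $C_K(x)$. Under the condition $F(x)\cap C_K(x)\neq\emptyset$, stationary points were obtained by Clarke-Ledyaev-Stern [1] and, on compact $L$-retracts with nonzero Euler characteristic, by Ben-El-Mechaiekh and Kryszewski [1]. See also Cornet-Czarnecki [1]. The theorem of Aronszajn [1], which says that solution sets without constraints are $R_\delta$-sets, was extended to convex sets and to several classes of regular sets by Haddad-Lasry [1], Plaskacz [1] and Bader-Kryszewski [1]. These are sufficient conditions, and we know of no earlier characterization.

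We show that one exists, and that it is already contained in Bouligand's construction. Condition (2) says that none of the sets

$$Q_\varepsilon(x):=\{(h,v)\ :\ 0<h\le\varepsilon,\ \ v\in F(x)+\varepsilon B,\ \ x+hv\in K\} \tag{3}$$

is empty. We keep the whole decreasing family $Q(x)=(Q_\varepsilon(x))_{\varepsilon>0}$ and call it the *contingent germ*. Our main theorem states that, for every closed set $K$,

$$\text{all the }S_T(x)\text{ are }R_\delta\text{-sets}\iff\text{all the germs }Q(x)\text{ have trivial shape}. \tag{4}$$

It also states that, for each $k$, all the $S_T(x)$ are acyclic up to degree $k$ if and only if all the germs are. Thus the viability theorem, which concerns nonemptiness, is the first of a sequence of equivalences. The next one characterizes connectedness. The condition on the germs involves no uniformity with respect to $x$.

When $K$ is a derivable $L$-retract (see Section 2), the germ can be computed from the contingent cone, and (4) becomes

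$$\text{all the }S_T(x)\text{ are }R_\delta\text{-sets}\iff\text{all the }F(x)\cap D_K(x)\text{ are }R_\delta\text{-sets}. \tag{5}$$

So the convexity supplied by Clarke's cone can be replaced by a topological property of the contingent velocities, and this property is exactly the one needed.

We then obtain a stationary point on every compact absolute neighborhood retract with nonzero Euler characteristic, provided that the germs are rationally acyclic. This contains the finite dimensional theorem of Ben-El-Mechaiekh and Kryszewski for bounded maps with compact values. Examples show that acyclicity up to a fixed degree is not enough in all dimensions, and that on sets with cusps the germs cannot be replaced by the cones. For Lipschitzean, directionally differentiable Liapunov functions on derivable $L$-retracts, we also prove the analogue of (5) for monotone trajectories.

Several ideas have antecedents. The argument of Section 5, which propagates a property from the vertices of cones, is inspired by the non-characteristic deformation lemma and the study of the micro-support in Kashiwara-Schapira [1, §2.7, §5.1]. For directed paths in Euclidean cubical complexes, Belton et al. [1] deduce contractibility of path spaces from contractibility of links. Section 3 is a variant of the Vietoris theorem for homotopy (Smale [1]). The passage from the structure of solution sets to periodic solutions and stationary points is classical (see Haddad-Lasry [1]).

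## OUTLINE

1. The contingent germ.
2. Calculus on contingent germs.
3. Extension of maps along fibers.
4. Necessary condition for the acyclicity of the sets of viable trajectories.
5. Sufficient condition for the acyclicity of the sets of viable trajectories.
6. Existence of stationary points.
7. Liapunov functions and monotone trajectories.
8. The time dependent case.

## 1. The contingent germ

Let $B$ be the closed unit ball of $\mathbb R^n$. Throughout, $K$ is closed and nonempty, $F$ is upper semicontinuous on $K$ with nonempty compact convex values, and $F(K)\subset MB$. The contingent cone is

$$D_K(x)=\{v:\ \liminf_{h\to0+}d_K(x+hv)/h=0\}.$$

We give $S_T(x)$ the topology of uniform convergence. We shall use the *convergence theorem* (Aubin-Cellina [1, Chapter 1]): if equi-Lipschitzean functions $\gamma_m$ converge uniformly to a function $\gamma$ with values in $K$, and if $d(\gamma_m'(t),F(\gamma(t)))\to0$ almost everywhere, then $\gamma'\in F(\gamma)$ almost everywhere. In particular $S_T(x)$ is compact.

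All topological spaces below are metrizable, and maps between them are continuous. We write ANR for absolute neighborhood retract. Let $P$ be an ANR and $A$ a closed subset of a space $Y$. The following facts are standard (Hu [1]).

* **(A1)** Every map $A\to P$ extends to a neighborhood of $A$.
* **(A2)** If $g$ is a map $Y\to P$, every homotopy of $g|_A$ extends to a homotopy of $g$ (Borsuk). Hence the existence of an extension to $Y$ of a map $A\to P$ depends only on its homotopy class.
* **(A3)** Two maps $Y\to P$ that are homotopic on $A$ are homotopic on a neighborhood of $A$. In particular, every map $Y\to P$ is null-homotopic near each point.

**Definition 1**

The *contingent germ* of $F$ at $x\in K$ is the family $Q(x)$ of the sets

$$Q_\varepsilon(x)=\{(h,v)\in\,]0,\varepsilon]\times(F(x)+\varepsilon B):\ x+hv\in K\},\qquad\varepsilon>0.\qquad ∎$$

Since $F(x)$ is compact, these sets are all nonempty if and only if $R(x)=F(x)\cap D_K(x)$ is nonempty.

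**Definition 2**

Let $(Y_\varepsilon)$ be a family of nonempty spaces that decreases as $\varepsilon\to0$. A single space is regarded as a constant family.

a) The family is *$k$-acyclic* over an abelian group $G$ if the reduced Čech cohomology satisfies $\varinjlim_\varepsilon\tilde H^q(Y_\varepsilon;G)=0$ for $0\le q\le k$. It is *acyclic* over $G$ if this holds for all $k$.

b) It has *trivial shape* if every map from some $Y_\varepsilon$ to an ANR has a null-homotopic restriction to some $Y_\delta$. ∎

A compact space has trivial shape if and only if it is an $R_\delta$-set, that is, the intersection of a decreasing sequence of compact contractible spaces (Hyman [1]).

**Theorem 1**

a) Let $k\ge0$ and $G$ be given. The sets $S_T(x)$ are $k$-acyclic over $G$ for all $x\in K$ and $T>0$ if and only if the germs $Q(x)$ are $k$-acyclic over $G$ for all $x\in K$.

b) The sets $S_T(x)$ are $R_\delta$-sets for all $x\in K$ and $T>0$ if and only if the germs $Q(x)$ have trivial shape for all $x\in K$. ∎

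We shall prove both statements together. Let $I^j$ be the unit cube and $P$ an ANR. For a map $b:\partial I^j\to P$, let $P_b$ be the space of maps $I^j\to P$ that extend $b$, with the compact-open topology. For $j=0$ this is $P$. By (A1) and the compactness of $I^j$, the space $P_b$ is an ANR.

**Definition 3**

A decreasing family of nonempty spaces $(Y_\varepsilon)$ is *$P$-acyclic* if, for all $j\ge0$, all $b$ and all $\varepsilon$, every map $Y_\varepsilon\to P_b$ has a null-homotopic restriction to some $Y_\delta$. We say that $P$ is *truncated* if there is $N\ge0$ such that $\pi_i(P)=0$ for all $i>N$ and all base points. ∎

A space $(P_b)_{b'}$ is again of the form $P_{b''}$. So a $P$-acyclic family is $P_b$-acyclic, and $P_b$ is truncated when $P$ is.

Trivial shape means $P$-acyclicity for every ANR $P$. Now let $P$ be an ANR that is an Eilenberg-MacLane space $K(G,k)$. It is truncated, and each nonempty $P_b$ is a $K(G,k-j)$ if $j\le k$ and is contractible if $j>k$. Homotopy classes of maps into $K(G,q)$ are Čech cohomology classes (Huber [1]). So for this $P$, being $P$-acyclic means being $k$-acyclic over $G$.

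Theorem 1 therefore follows from Theorems 4.1 and 5.1 below.

## 2. Calculus on contingent germs

**Definition 1**

We say that $K$ is an *$L$-retract* if each $x\in K$ has a neighborhood $U$ in $\mathbb R^n$, a constant $L\ge1$ and a map $\rho:U\to K$ such that

$$\forall y\in U,\qquad \|\rho(y)-y\|\le L\,d_K(y).$$

We say that $K$ is *derivable* if $d_K(x+hv)/h\to0$ as $h\to0+$, for all $x\in K$ and $v\in D_K(x)$. ∎

The first notion is the local form of that of Ben-El-Mechaiekh and Kryszewski [1]. An $L$-retract is locally an ANR, hence an ANR. Convex sets, sets of positive reach, finite unions of convex polyhedra, and graphs and epigraphs of Lipschitzean directionally differentiable functions are derivable $L$-retracts.

**Proposition 1**

Let $K$ be a derivable $L$-retract and $P$ an ANR. The germ $Q(x)$ is $P$-acyclic if and only if $R(x)$ is $P$-acyclic. ∎

**Proof.**

We may assume that $R(x)\ne\emptyset$. Set $N_\delta=\,]0,\delta]\times(R(x)+\delta B)$. By (A1) and (A3), the family $(N_\delta)$ is $P$-acyclic if and only if $R(x)$ is.

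If $(h_m,v_m)\in Q_{\varepsilon_m}(x)$ and $\varepsilon_m\to0$, every cluster point of $v_m$ belongs to $R(x)$. Hence each $N_\delta$ contains some $Q_\varepsilon(x)$.

The functions $v\mapsto d_K(x+hv)/h$ are $1$-Lipschitzean and converge to $0$ on the compact set $R(x)$. Hence

$$\eta(\delta):=\sup_{(h,v)\in N_\delta}d_K(x+hv)/h\longrightarrow0\qquad(\delta\to0).$$

For small $\delta$, define on $N_\delta$

$$\theta(h,v)=\Big(h,\ \frac{\rho(x+hv)-x}{h}\Big).$$

This map moves $v$ by at most $L\eta(\delta)$ and fixes the points for which $x+hv\in K$. If $\varepsilon\ge\delta+L\eta(\delta)$, it sends $N_\delta$ into $Q_\varepsilon(x)$, and it is homotopic along segments, within $N_\varepsilon$, to the inclusion.

Suppose that $(N_\delta)$ is $P$-acyclic and let $g:Q_\varepsilon(x)\to P_b$. Then $g\theta$ is null-homotopic on some $N_\delta$, and it equals $g$ on every sufficiently small $Q_{\varepsilon'}(x)$. Conversely, suppose that $Q(x)$ is $P$-acyclic and let $g:N_\delta\to P_b$. Then $g$ is null-homotopic on some $Q_\varepsilon(x)\subset N_\delta$. On a sufficiently small $N_{\delta'}$ it is homotopic to $g\theta$, hence null-homotopic. ∎

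With Theorem 1.1, this gives the following statement.

**Theorem 1**

Let $K$ be a derivable $L$-retract. All the sets $S_T(x)$ are $R_\delta$-sets (respectively, $k$-acyclic over $G$) if and only if all the sets $F(x)\cap D_K(x)$ are $R_\delta$-sets (respectively, $k$-acyclic over $G$). ∎

Recall that $v_0\in C_K(x)$ means that $d_K(y+sv_0)/s\to0$ as $s\to0+$ and $y\to x$ in $K$. The next result does not require derivability.

**Proposition 2**

Let $K$ be an $L$-retract. If $F(x)\cap C_K(x)\ne\emptyset$, then $Q(x)$ has trivial shape. Consequently, if this holds at every point of $K$, all the $S_T(x)$ are $R_\delta$-sets. ∎

**Proof.**

Let $v_0\in F(x)\cap C_K(x)$. Since $C_K(x)\subset D_K(x)$, no $Q_\varepsilon(x)$ is empty. We write its points as $(t,y)=(h,x+hv)$.

Fix $\varepsilon\le1$ and set $\eta=\varepsilon/3L$. Choose $r\le\varepsilon$ such that $\rho$ is defined on $x+(M+1)rB$ and such that $d_K(y+sv_0)\le\eta s$ whenever $y\in K$, $\|y-x\|\le(M+1)r$ and $0\le s\le r$. Set $\delta=\eta r/(2M+1)$.

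For $(t,y)\in Q_\delta(x)$, the path

$$s\mapsto\big(t+s,\ \rho(y+sv_0)\big),\qquad0\le s\le r-t,$$

stays in $Q_\varepsilon(x)$, because $\rho(y+sv_0)-x\in(t+s)F(x)+(\delta t+L\eta s)B$. It ends at $(r,\rho(u))$, where $u=y+(r-t)v_0$ satisfies $\|u-x-rv_0\|\le\eta r$.

Now move $u$ along the segment to $x+rv_0$. On this segment $d_K(u)\le2\eta r$, so that $\|\rho(u)-x-rv_0\|\le(2L+1)\eta r\le\varepsilon r$. Thus the inclusion $Q_\delta(x)\subset Q_\varepsilon(x)$ is null-homotopic. ∎

**Example**

In $\mathbb R^2$, let $F$ be constantly equal to the segment joining $(1,0)$ to $(0,1)$. On $K=\{x_1x_2\ge0\}$, each $R(x)$ is a point or the whole segment. So all the $S_T(x)$ are $R_\delta$-sets, although $C_K(0)=\{0\}$ does not meet $F(0)$.

On $K=\{x_1x_2\le0\}$ the viability condition also holds, but $R(0)$ consists of two points, and so does $S_T(0)$. ∎

## 3. Extension of maps along fibers

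Fix an ANR $P$. For a closed subset $A$ of a space $Y$, set

$$\partial_j(Y,A)=(A\times I^j)\cup(Y\times\partial I^j).$$

**Definition 1**

A map $g:\partial_j(Y,A)\to P$ *extends over* a subset $Y'\subset Y$ if its restriction to $\partial_j(Y',A\cap Y')$ extends to $Y'\times I^j$. The pair $(Y,A)$ is *$j$-extensible* if every such $g$ extends over $Y$. A subset $Y'$ is always understood to be paired with $A\cap Y'$. ∎

**Lemma 1**

Let $p:Y\to\,]a,b]\times\mathbb R^d$ be a map such that $p^{-1}([c,b]\times\mathbb R^d)$ is compact for every $c\in\,]a,b]$. Assume that every fiber of $p$ is $l$-extensible for all $l>j$. If a map $g:\partial_j(Y,A)\to P$ extends over every fiber, then it extends over $Y$. ∎

The lemma applies in particular to any map from a compact space to a Euclidean space.

**Proof.**

a). Let $d=0$. Replacing $(Y,A)$ by $(Y\times I^j,\partial_j(Y,A))$, we may assume that $j=0$.

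For $c\in\,]a,b]$, the map $g$ extends to $A\cup p^{-1}(c)$, hence to a neighborhood of this set by (A1). Since $p$ is proper, this neighborhood contains the preimage of an interval around $c$. So there is a sequence $b=c_0>c_1>\cdots$ tending to $a$ such that $g$ has an extension $g_i$ over each $Y_i=p^{-1}([c_{i+1},c_i])$.

Suppose that $g_0,\dots,g_{i-1}$ already fit together. The fiber $p^{-1}(c_i)$ is $1$-extensible, so $g_{i-1}$ and $g_i$ are homotopic on it by a homotopy that is stationary on $A$. By (A2), we can replace $g_i$ by a map on $Y_i$ that equals $g$ on $A\cap Y_i$ and equals $g_{i-1}$ on this fiber. The maps obtained in this way define an extension over $Y$, because the closed covering $(Y_i)$ is locally finite.

b). Let $d\ge1$ and assume the lemma for $d-1$ and all $j$. The fibers of the first component of $p$ are compact, and the other components map them into $\mathbb R^d$. By the induction hypothesis, $g$ extends over each of these fibers, and each of them is $l$-extensible for $l>j$. Part a) completes the proof. ∎

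**Proposition 1**

Let $\sigma$ be a map from a compact space $\Pi$ onto a subset $\Gamma\subset\mathbb R\times\mathbb R^n$, with $P$-acyclic fibers. Let $c\in\mathbb R$ and $Z=\{(t,y)\in\Gamma:t>c\}$. Then composition with $\sigma$ is a bijection from the homotopy classes of maps $Z\to P$ onto the homotopy classes of maps $\sigma^{-1}(Z)\to P$. ∎

**Proof.**

Let $Y$ be the part of the mapping cylinder of $\sigma$ that lies over $Z$, and let $A=\sigma^{-1}(Z)$ be its free end. The fibers of $Y\to Z$ are the pairs $(\operatorname{cone}S,S)$, where $S$ is a fiber of $\sigma$.

The restriction $C(\operatorname{cone}S,P)\to C(S,P)$ between spaces of maps is a Serre fibration, by (A2). The inclusion of the constant maps is a weak equivalence from $P$ to each of these spaces: for the first because a cone is contractible, and for the second by Definition 1.3. So this fibration is a weak equivalence, which means that $(\operatorname{cone}S,S)$ is $j$-extensible for all $j$.

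By Lemma 1, the pair $(Y,A)$ is $0$-extensible and $1$-extensible. Since $Y$ retracts by deformation onto $Z$, these two properties give surjectivity and injectivity. ∎

## 4. Necessary condition for the acyclicity of the sets of viable trajectories

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $z=(s,a)\in\mathbb R\times\mathbb R^n$ with $s\le T$. We set

$$E^T_C(z)=\{(t,y):\ s\le t\le T,\ y\in a+(t-s)C\},\qquad \Gamma^T_C(z)=E^T_C(z)\cap(\mathbb R\times K). \tag{1}$$

We call these compact sets *cones* with vertex $z$. The point $a$ need not belong to $K$. By convexity,

$$z'\in E^T_C(z),\quad C'\subset C\quad\Longrightarrow\quad E^T_{C'}(z')\subset E^T_C(z). \tag{2}$$

For $z=(s,x)$ with $x\in K$, the map $(h,v)\mapsto(s+h,x+hv)$ gives an identification

$$Q_\varepsilon(x)=\Gamma^{s+\varepsilon}_{F(x)+\varepsilon B}(z)\setminus\{z\}. \tag{3}$$

**Theorem 1**

Let $P$ be an ANR. If all the sets $S_T(x)$ are $P$-acyclic, then all the germs $Q(x)$ are $P$-acyclic. ∎

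**Proof.**

Fix $x\in K$ and $\varepsilon>0$, and set $C=F(x)+\varepsilon B$. Choose $T\le\varepsilon$ such that $F(y)\subset C$ whenever $y\in K$ and $\|y-x\|\le(M+\varepsilon)T$. Set $\Gamma=\Gamma_C^T(0,x)$ and $Z=\Gamma\cap\{t>0\}$. By (3), we have $Q_T(x)\subset Z\subset Q_\varepsilon(x)$.

Let $\Pi$ be the set of pairs $(t,\gamma)$ such that $(t,\gamma(t))\in\Gamma$ and the continuous function $\gamma$ is constant on $[0,t]$ and is a viable trajectory on $[t,T]$. It is compact by the convergence theorem. For such a pair, $\gamma$ stays within $(M+\varepsilon)T$ of $x$. Hence $\gamma'\in C$ on $[t,T]$, and

$$\forall s\in[t,T],\qquad(s,\gamma(s))\in\Gamma. \tag{4}$$

Since $S_T(x)\neq\emptyset$, this shows that $Q_\varepsilon(x)\ne\emptyset$.

Define $\sigma(t,\gamma)=(t,\gamma(t))$ and $e(t,\gamma)=(T,\gamma(T))$. The fiber of $\sigma$ over $(t,y)$ is $S_{T-t}(y)$, or a point if $t=T$. So Proposition 3.1 applies to $\Gamma$ and to $Z$. By (4), the map $e$ sends $\Pi$ into $Z$, and $\sigma$ and $e$ are homotopic as maps from $\sigma^{-1}(Z)$ to $Z$.

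Since we may replace $P$ by $P_b$, it suffices to consider a map $g:Z\to P$. By Proposition 3.1 for $\Gamma$, there exists $\tilde g:\Gamma\to P$ with $\tilde g\sigma\simeq ge$. On $\sigma^{-1}(Z)$ we obtain $\tilde g\sigma\simeq ge\simeq g\sigma$. By Proposition 3.1 for $Z$, the map $g$ is homotopic to $\tilde g|_Z$.

Finally, $\tilde g$ is null-homotopic near the vertex $(0,x)$, by (A3). So $g$ is null-homotopic on $Q_\delta(x)$ for small $\delta$. ∎

## 5. Sufficient condition for the acyclicity of the sets of viable trajectories

In this section $P$ is an ANR, and we assume one of the following:

$$\begin{cases}\text{i)}& P\text{ is truncated and all the germs }Q(x)\text{ are }P\text{-acyclic;}\\ \text{ii)}&\text{all the germs }Q(x)\text{ have trivial shape.}\end{cases} \tag{1}$$

**Theorem 1**

Under assumption (1), all the sets $S_T(x)$ are $P$-acyclic. ∎

The proof rests on a passage from the germs to cones of finite size. The *top* of a subset $Z$ of a cone $\Gamma_C^T(z)$ is $Z^\top=Z\cap\{t=T\}$. We say that the cone is *admissible* if

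$$\forall(t,y)\in\Gamma_C^T(z),\qquad F(y)\subset\operatorname{Int}C.$$

**Proposition 1**

Under assumption (1), the pair $(\Gamma,\Gamma^\top)$ is $j$-extensible for every admissible cone $\Gamma$ and every $j\ge0$. ∎

We first deduce the theorem, and prove the proposition afterwards.

**Proof of Theorem 1.**

Set $S=S_T(x_0)$. The germs are nonempty, so $S\ne\emptyset$ by the viability theorem. Assumption (1) is preserved when $P$ is replaced by $P_b$. It therefore suffices to show that every map $g:S\to P$ is null-homotopic.

a). Let $h=T/m\le1$ and set

$$C_h(x)=\operatorname{co}F\big(K\cap(x+(M+1)hB)\big)+hB .$$

This map has closed graph and compact convex values contained in $(M+1)B$. For $x\in K$, the cone $\Gamma^h_{C_h(x)}(0,x)$ is admissible.

Let $D_i$ be the compact set of sequences $(x_0,\dots,x_i)$ of points of $K$, starting at the given $x_0$, such that $x_{l+1}\in x_l+hC_h(x_l)$ for $l<i$. For $i\ge1$, set

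$$\hat D_i=\big\{(x_0,\dots,x_{i-1};s,y):\ (x_0,\dots,x_{i-1})\in D_{i-1},\ \ (s,y)\in\Gamma^h_{C_h(x_{i-1})}(0,x_{i-1})\big\}.$$

This compact set contains $D_i$ as its part $s=h$ and $D_{i-1}$ as its part $s=0$. The fibers of the projection $(\hat D_i,D_i)\to D_{i-1}$ are admissible cones paired with their tops. By Proposition 1 and Lemma 3.1,

$$\text{every map }D_i\to P\text{ extends to }\hat D_i. \tag{2}$$

b). For $\gamma\in S$ and $0\le s\le h$, the mean value theorem gives $\gamma(lh+s)\in\gamma(lh)+sC_h(\gamma(lh))$. So $e_i(\gamma)=(\gamma(0),\gamma(h),\dots,\gamma(ih))$ defines a map $e_i:S\to D_i$. Moreover,

$$(s,\gamma)\longmapsto\big(e_{i-1}(\gamma);\ s,\ \gamma((i-1)h+s)\big)$$

is a homotopy in $\hat D_i$ from $e_{i-1}$ to $e_i$.

By (2), for every $g_i:D_i\to P$ there is $g_{i-1}:D_{i-1}\to P$ such that $g_ie_i\simeq g_{i-1}e_{i-1}$. Since $D_0$ is a point, it follows that

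$$g_me_m\text{ is null-homotopic for every map }g_m:D_m\to P. \tag{3}$$

c). By (A1), the map $g$ extends to the $\delta$-neighborhood $U$ of $S$ in $C([0,T];\mathbb R^n)$, for some $\delta>0$. Let $\iota$ associate with each element of $D_m$ its piecewise linear interpolation.

We claim that $\iota(D_m)\subset U$ for large $m$. Indeed, the interpolations are equi-Lipschitzean. If a sequence of them converges to $\gamma$ as $m\to\infty$, then $\gamma$ takes its values in $K$. By upper semicontinuity, the distance of their derivatives to $F(\gamma(t))$ tends to $0$ almost everywhere. So $\gamma\in S$ by the convergence theorem, and the claim follows from Ascoli's theorem.

Also $\|\iota e_m(\gamma)-\gamma\|_\infty\le2Mh<\delta$ for large $m$. Hence $\iota e_m$ is homotopic in $U$ to the inclusion of $S$. We conclude that $g\simeq(g\iota)e_m$, which is null-homotopic by (3). ∎

For the proposition we need one more lemma.

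**Lemma 1**

Let $E$ be a cone $E^T_C(z)$, with or without its vertex, and let $Z=E\cap(\mathbb R\times K)$. Let $C'\subset C$ be nonempty, compact and convex, and let $g:\partial_j(Z,Z^\top)\to P$. Assume that, for every $z'\in E$, the cone $\Gamma^T_{C'}(z')$ is $l$-extensible for all $l>j$ and $g$ extends over it. Then $g$ extends over $Z$. ∎

**Proof.**

These cones are contained in $Z$, by formula (2) of Section 4. Set

$$Y=\{(z',w):\ z'\in E,\ w\in\Gamma^T_{C'}(z')\},\qquad A=\{(z',w)\in Y:\ w\in Z^\top\}.$$

Apply Lemma 3.1 to the projection $p(z',w)=z'$ and to the map $(z',w,u)\mapsto g(w,u)$ on $\partial_j(Y,A)$. It gives an extension $\tilde g$ to $Y\times I^j$. Then $(w,u)\mapsto\tilde g(w,w,u)$ extends $g$ over $Z$. ∎

**Proof of Proposition 1.**

We assume (1) i) in parts a) to d), and argue by descending induction on $j$, for all admissible cones at once.

a). *Large values of $j$.* Let $\pi_i(P)=0$ for $i>N$. A one-point space is then $l$-extensible for all $l\ge N+2$. Lemma 3.1, applied to the inclusion $\Gamma\subset\mathbb R\times\mathbb R^n$, proves the statement for $j\ge N+2$.

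Assume now that all admissible cones are $l$-extensible for $l>j$. Suppose that some $g:\partial_j(\Gamma_0,\Gamma_0^\top)\to P$ does not extend over an admissible cone $\Gamma_0=\Gamma^T_C(z_0)$.

b). *A last vertex.* Let $\mathcal N$ be the set of $z\in E^T_C(z_0)$ such that $g$ does not extend over $\Gamma^T_C(z)$. It contains $z_0$.

It is also closed. Indeed, an extension over $\Gamma^T_C(z)$ fits with $g$. By (A1), it can be continued to a neighborhood of $\Gamma^T_C(z)\times I^j$ in $\Gamma_0\times I^j$, still in agreement with $g$. This neighborhood contains $\Gamma^T_C(z')\times I^j$ for all $z'\in E_C^T(z_0)$ close to $z$.

Choose $z=(s,x)\in\mathcal N$ with $s$ maximal, and set $\Gamma=\Gamma^T_C(z)$. We have $s<T$, since otherwise $\Gamma=\Gamma^\top$. No other point of $E^T_C(z)$ belongs to $\mathcal N$, and the cones with these vertices are admissible. By Lemma 1, the map $g$ has an extension

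$$g_1:(\Gamma\setminus\{z\})\times I^j\to P.$$

Since $z\in\mathcal N$, we must have $z\in\Gamma$. So $x\in K$ and $F(x)\subset\operatorname{Int}C$.

c). *Extension over a narrow cone.* For small $\varepsilon$, the cone $\Gamma_\varepsilon=\Gamma^{s+\varepsilon}_{F(x)+\varepsilon B}(z)$ is contained in $\Gamma$, and $\Gamma_\varepsilon\setminus\{z\}=Q_\varepsilon(x)$. Set $b=g(z,\cdot):\partial I^j\to P$.

By (A3), if $\varepsilon$ is small enough, the restriction of $g$ to $\Gamma_\varepsilon\times\partial I^j$ is homotopic to $(w,u)\mapsto b(u)$. By (A2), the restriction of this homotopy to $Q_\varepsilon(x)\times\partial I^j$ extends to a homotopy of $g_1$ on $Q_\varepsilon(x)\times I^j$. Its final map is a map $Q_\varepsilon(x)\to P_b$. Since the germ is $P$-acyclic, we may decrease $\varepsilon$ so that this last map is homotopic in $P_b$ to a constant $\varphi\in P_b$.

Set $C'=F(x)+\varepsilon B\subset C$. By upper semicontinuity, we can choose $T'\in\,]s,s+\varepsilon]$ such that

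$$\forall(t,y)\in Z:=\Gamma_C^{T'}(z),\qquad F(y)\subset\operatorname{Int}C'. \tag{4}$$

Define $g'$ on $\partial_j(Z,Z^\top)$ as $g_1$ on $Z^\top\times I^j$ and as $g$ on $Z\times\partial I^j$.

The cone $\Gamma'=\Gamma^{T'}_{C'}(z)$ is contained in $\Gamma_\varepsilon$, and its top is contained in $Q_\varepsilon(x)$. The homotopies just constructed show that the restriction of $g'$ to $\partial_j(\Gamma',\Gamma'^\top)$ is homotopic to $(w,u)\mapsto\varphi(u)$. By (A2), the map $g'$ extends over $\Gamma'$.

d). *Return to the wide cone.* By (4), all the cones $\Gamma^{T'}_{C'}(z')$ with $z'\in E^{T'}_C(z)$ are admissible, hence $l$-extensible for $l>j$. The map $g'$ extends over each of them: by c) if $z'=z$, and by $g_1$ if $z'\ne z$. By Lemma 1, it extends over $Z$.

This extension and the restriction of $g_1$ to $\{t\ge T'\}$ agree on $\{t=T'\}$. Together they extend $g$ over $\Gamma$, which contradicts $z\in\mathcal N$. The proposition is proved in case (1) i).

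e). *Case* (1) ii). Let $P$ be any ANR, $\Gamma$ an admissible cone, $g:\partial_j(\Gamma,\Gamma^\top)\to P$, and $d=n+1+j$. Take a Postnikov section of $P$, that is, a map $\psi$ from $P$ to a truncated ANR $P'$ inducing bijections on $\pi_i$ for $i\le d$. The germs are $P'$-acyclic, so $\psi g$ extends to $\Gamma\times I^j$ by the first case.

We regard $\Gamma\times I^j$ as a compact subset of $\mathbb R^d$. By (A1)-(A3), we can extend $g$ to a compact polyhedral neighborhood $A'$ of $\partial_j(\Gamma,\Gamma^\top)$, in such a way that $\psi g$ extends from $A'$ to a compact polyhedron $Y'$ containing $A'$ and $\Gamma\times I^j$. Since $\dim Y'\le d$ and $\psi$ is $d$-connected, the compression lemma for polyhedral pairs gives an extension of $g$ to $Y'$ with values in $P$. ∎

This completes the proof of Theorem 1.1.

## 6. Existence of stationary points

We recall the coincidence theorem of Eilenberg and Montgomery [1]. Let $p$ and $q$ be maps from a compact space to a compact ANR, and assume that $p$ is onto and has rationally acyclic fibers. Then $p_*$ is an isomorphism in rational Čech homology. If the Lefschetz number of $q_*p_*^{-1}$ is not zero, then $p$ and $q$ agree at some point.

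**Theorem 1**

Let $K$ be a compact ANR with Euler characteristic $\chi(K)\ne0$. If all the germs $Q(x)$ are acyclic over $\mathbb Q$, there exists $x_*\in K$ such that $0\in F(x_*)$. ∎

**Proof.**

Let $h>0$. On the compact space of all viable trajectories defined on $[0,h]$, consider the maps $p(\gamma)=\gamma(0)$ and $q(\gamma)=\gamma(h)$. By Theorem 1.1, the map $p$ is onto and has rationally acyclic fibers. The two maps are homotopic, so the Lefschetz number is $\chi(K)$.

Hence there is a viable trajectory with $\gamma_h(0)=\gamma_h(h)=:x_h$. By the mean value theorem,

$$0\in\operatorname{co}F\big(K\cap(x_h+MhB)\big).$$

By upper semicontinuity, every cluster point of $x_h$ as $h\to0$ is a stationary point. ∎

**Corollary 1**

Let $K$ be a compact derivable $L$-retract with $\chi(K)\ne0$. If all the sets $F(x)\cap D_K(x)$ are nonempty and rationally acyclic, for instance convex, then $F$ has a stationary point in $K$. ∎

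This follows from Proposition 2.1. When $K$ is convex, it is the theorem of Browder and Ky Fan for our class of maps. Using Proposition 2.2 instead, we recover the theorem of Ben-El-Mechaiekh and Kryszewski for this class.

**Example**

For $a=1$ or $2$ and $m\ge1$, let

$$K_a=\{(z,s)\in\mathbb C^m\times[0,1]:\ |z|=s^a\}.$$

This set is homeomorphic to a ball of dimension $2m$, so $\chi(K_a)=1$. For $s>0$, define

$$f(z,s)=\Big(a(1-s)\frac zs+iz,\ \ 1-s\Big).$$

This field is tangent to $K_a$ and to its boundary $\{s=1\}$, and it never vanishes.

a). Let $a=1$. Set $F=\{f\}$ for $s>0$ and $F(0)=\{(w,1):|w|\le1\}$. Then $F$ is upper semicontinuous, and $K_1$ is a derivable $L$-retract. Each $R(x)$ is a point, except $R(0)$, which is a sphere of dimension $2m-1$. All these sets are $(2m-2)$-acyclic, and there is no stationary point. So no fixed degree of acyclicity suffices in Corollary 1 for all dimensions.

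b). Let $a=2$. Setting $f(0)=(0,1)$ makes $f$ continuous, and $f(x)\in D_{K_2}(x)$ everywhere. Every $R(x)$ is a point, and again there is no stationary point. The obstruction appears in the germ: the map $(h,(w,\sigma))\mapsto w/|w|$ is nontrivial in cohomology of degree $2m-1$ on every small $Q_\varepsilon(0)$. So the germs cannot be replaced by the sets $R(x)$ in Theorem 1 or in Theorem 1.1, even for a continuous vector field on a semialgebraic disc in $\mathbb R^3$. ∎

## 7. Liapunov functions and monotone trajectories

Let $V:K\to\mathbb R$ be Lipschitzean. Let $W:K\times\mathbb R^n\to\mathbb R_+$ be lower semicontinuous, convex with respect to its second argument, and bounded on the graph of $F$.

Following Aubin [1], a viable trajectory $\gamma$ is *monotone* if

$$\forall s\ge t,\qquad V(\gamma(s))-V(\gamma(t))+\int_t^sW(\gamma(\tau),\gamma'(\tau))\,d\tau\le0 .$$

We denote by $\mathcal M_T(x)$ the set of monotone trajectories in $S_T(x)$. We extend $V$ by $+\infty$ outside $K$ and set

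$$D_+V(x)(v)=\liminf_{h\to0+,\ w\to v}\frac{V(x+hw)-V(x)}{h},\qquad \Lambda(x)=\{v\in F(x):\ D_+V(x)(v)+W(x,v)\le0\}.$$

Aubin's Theorems 14.1 and 15.1 relate the existence of monotone trajectories to the nonemptiness of the sets $\Lambda(x)$. Under stronger assumptions on $K$ and $V$, the equivalence extends to all degrees.

**Theorem 1**

Let $K$ be a derivable $L$-retract. Let $V$ be the restriction to $K$ of a Lipschitzean function $\tilde V$ on $\mathbb R^n$ that has one-sided directional derivatives $\tilde V'(x;v)$ everywhere. Then all the sets $\mathcal M_T(x)$ are $R_\delta$-sets (respectively, $k$-acyclic over $G$) if and only if all the sets $\Lambda(x)$ are $R_\delta$-sets (respectively, $k$-acyclic over $G$). ∎

**Proof.**

Let $\lambda$ be a Lipschitz constant of $\tilde V$, and let $c\ge\lambda M$ be a bound for $W$ on the graph of $F$. On the graph $\hat K$ of $V$, define

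$$\hat F(x,V(x))=\{(v,\mu):\ v\in F(x),\ -c\le\mu\le-W(x,v)\}.$$

This map is bounded, and has closed graph and nonempty convex values.

If $\gamma\in S_T(x)$, the function $V\circ\gamma$ is $c$-Lipschitzean. So $\gamma$ is monotone if and only if $(V\circ\gamma)'\le-W(\gamma,\gamma')$ almost everywhere. Therefore $\gamma\mapsto(\gamma,V\circ\gamma)$ is a homeomorphism from $\mathcal M_T(x)$ onto the set of trajectories of $\hat F$ that are viable in $\hat K$ and start at $(x,V(x))$.

The map $(y,w)\mapsto(\rho(y),V(\rho(y)))$ shows that $\hat K$ is an $L$-retract. It is derivable, and its contingent cone at $(x,V(x))$ is $\{(v,\tilde V'(x;v)):v\in D_K(x)\}$. Also $D_+V(x)$ equals $\tilde V'(x;\cdot)$ on $D_K(x)$ and $+\infty$ elsewhere. Hence the intersection of this cone with $\hat F(x,V(x))$ is homeomorphic to $\Lambda(x)$, and Theorem 2.1 applies. ∎

**Remark.**

For an arbitrary closed set $K$ and an arbitrary Lipschitzean function $V$, the same homeomorphism and Theorem 1.1 give the characterization in terms of the germs of $\hat F$. We make no statement for functions $V$ that are merely continuous. ∎

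## 8. The time dependent case

Let $t\mapsto K(t)$ have a closed graph $\hat K\subset\mathbb R\times\mathbb R^n$, and let $F$ be a bounded upper semicontinuous map on $\hat K$ with nonempty compact convex values. The solutions to

$$\gamma'(t)\in F(t,\gamma(t)),\qquad\gamma(t)\in K(t) \tag{1}$$

correspond to the trajectories of $\hat F=\{1\}\times F$ that are viable in $\hat K$. So Theorem 1.1 applies to them.

Let $DK(t,x)$ be the contingent derivative of $K(\cdot)$, that is, the map whose graph is $D_{\hat K}(t,x)$. When $\hat K$ is a derivable $L$-retract, Proposition 2.1 allows us to replace the germs of $\hat F$ by the sets $F(t,x)\cap DK(t,x)(1)$.

**Theorem 1**

Assume that all the germs of $\hat F$ are acyclic over $\mathbb Q$, that $K(0)$ is a rationally acyclic compact ANR, and that $K(\tau)\subset K(0)$ for some $\tau>0$. Then (1) has a solution such that $\gamma(0)=\gamma(\tau)$. If $K$ and $F$ are $\tau$-periodic, this solution extends to a periodic solution. ∎

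**Proof.**

On the compact space of solutions to (1) on $[0,\tau]$, the maps $p(\gamma)=\gamma(0)$ and $q(\gamma)=\gamma(\tau)$ take their values in $K(0)$. By Theorem 1.1, the map $p$ is onto and has rationally acyclic fibers. Since $K(0)$ is acyclic, the Lefschetz number of $q_*p_*^{-1}$ equals $1$. The coincidence theorem gives the result. ∎
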